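\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}{Definition}[section]
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Ts}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}

\title{Ranking Role Models in Advance:\\ A Short Proof of the Proxy-Greedy Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of Blum, Naggita, Walter, and Wang in which a planner labels a limited number of role models as positive or negative, so that more agents emulate positive ones. Their main theorem says that greedy maximization of a proxy objective attains a $(1-1/e)/c$ fraction of the optimal welfare gain when no agent has more than $c$ negative neighbors. We give a short, self-contained proof. Let every agent rank its neighbors at random before anything is revealed. The true gain of a set then counts the agents that the set helps, and its proxy gain counts the agents that some member of the set would help on its own. The factor $1/c$ bounds the chance that an agent with a negative first choice has a positive second choice, and a union bound finishes the proof. In a separate argument, we use the same representation to improve the constant to $1-e^{-1/c}$, which is tight for this algorithm.
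\end{abstract}

\section{Introduction}

Consider an apprentice who has privately ranked the colleagues whose habits she might copy, and who will copy the first one unless she is told something about them. Suppose that this colleague is a bad example. A supervisor can help her with a single announcement in two ways: by praising a good colleague she knows, or by warning against her first choice when her second choice happens to be good. Any other way of helping her takes several warnings acting together.

Blum, Naggita, Walter, and Wang~\cite{BNWW26} study how to choose $K$ such announcements for a whole population. Because warnings reinforce one another, their objective is not submodular. They therefore run the greedy algorithm on a proxy objective, defined by a formula, and prove an approximation guarantee for the true welfare gain. Our observation is that their formula is exactly the expected number of people helped by a single announcement. Everything that the guarantee needs can be read off from this description.

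\paragraph{Contributions.}
\begin{enumerate}
\item We prove \cite[Theorem~2]{BNWW26} with the same algorithm, hypotheses, and constant (Section~\ref{sec:approx}). The proof consists of one chain of inclusions between events and one union bound, and it invokes no outside result.
\item As a by-product, we determine the worst-case ratio of the algorithm (Section~\ref{sec:tight}). The first contribution does not depend on this one.
\end{enumerate}

\subsection{Related Work}

\paragraph{Revealing role models.}
The model, the proxy, the algorithm, and Theorem~\ref{thm:main} are due to Blum et al.~\cite{BNWW26}; see also Naggita's thesis~\cite[Chapter~5]{Nag26}. Our numbering and comparisons refer to the arXiv text of~\cite{BNWW26}, whose proof is the only earlier one we know. That proof compares the true and proxy gains by calculation (Lemma~2 there), checks submodularity of the proxy through its marginal gains (Lemma~3 and Corollary~4), and applies the theorem of Nemhauser, Wolsey, and Fisher~\cite{NWF78}. We also compare the two gains and then analyze greedy. The difference is that both sides of the comparison become inclusions of events, and no submodularity check is needed because the proxy is the expected size of a union. The inclusions also treat all agents and revealed sets at once, whereas the earlier calculation of the factor $c$ is written out for an agent with one positive neighbor and all negative neighbors revealed.

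\paragraph{Influence maximization and random choice.}
Drawing all randomness in advance to expose a coverage function is the method of Kempe, Kleinberg, and Tardos~\cite{KKT03}, and representing random choice by a random ranking is classical~\cite{BM60}. Optimizing a submodular bound on a non-submodular objective is the sandwich strategy of Lu, Chen, and Lakshmanan~\cite{LCL15}. Closest in technique are Lin, Chen, and Lui~\cite{LCL17}, who obtain such a bound for influence boosting by fixing the randomness and discarding activations that need several boosts. We show that the proxy of~\cite{BNWW26} is a bound of this kind.

\paragraph{Greedy analysis.}
The recurrence that ends the proof of Theorem~\ref{thm:main} is the standard one from~\cite{NWF78}. Ratios of the form $1-e^{-\gamma}$ were obtained by Das and Kempe~\cite{DK11} for greedy run directly on a non-submodular objective. Our tight example adapts the usual one for greedy maximum coverage; see~\cite{HP98}.

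\section{Problem Formulation}\label{sec:model}

We use the notation of~\cite{BNWW26}. A finite bipartite graph joins agents $\Xs$ to targets $\Ts$, and each target is positive or negative. Agent $x$ has neighborhood $N(x)$, with $\delta_x^+$ positive and $\delta_x^-$ negative members, and degree $d_x=\delta_x^++\delta_x^-$. It is \emph{$c$-bounded} if $\delta_x^-\le c$.

\subsubsection*{How agents choose}
Suppose that the labels of $S\subseteq\Ts$ are revealed. An agent with a revealed positive neighbor emulates such a neighbor. Any other agent emulates a uniformly random unrevealed neighbor, if it has one. Let $Q^S(x)$ be the probability that $x$ emulates a positive target.

\subsubsection*{What the planner maximizes}
The \emph{social welfare} and the \emph{welfare gain} of $S$ are
\[
F(S)=\sum_{x\in\Xs}Q^S(x),\qquad G(S)=F(S)-F(\emptyset).
\]
Given an integer budget $K\ge1$, let $S^\star$ maximize $F$, and hence $G$, over sets of at most $K$ targets of either label.

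An agent with $\delta_x^+=0$ contributes $0$ for every $S$, and one with $\delta_x^+>0=\delta_x^-$ contributes $1$. The proxy of~\cite{BNWW26} gives them the same values. Such agents affect no gain and no decision of the algorithm, so we delete them and assume $\delta_x^+,\delta_x^-\ge1$ throughout.

\section{The Standard Model}

We recall the algorithm (Section~\ref{sec:alg}), prove its guarantee (Section~\ref{sec:approx}), and then state its exact ratio (Section~\ref{sec:tight}).

\subsection{The Proxy-Greedy Algorithm}\label{sec:alg}

\begin{definition}[Proxy welfare gain~\cite{BNWW26}]
If $S$ contains a positive neighbor of $x$, let $Q_p^S(x)=1$. Otherwise, with $j=|S\cap N(x)|$, let
\begin{equation}\label{eq:proxy}
Q_p^S(x)=\frac{\delta_x^+}{d_x-\mathbf 1_{\{j\ge1\}}}\left(1+\frac{\max\{0,j-1\}}{d_x}\right)
=Q^\emptyset(x)+\frac{j}{d_x}\cdot\frac{\delta_x^+}{d_x-1}.
\end{equation}
The proxy welfare gain is $G_p(S)=\sum_{x\in\Xs}\bigl(Q_p^S(x)-Q^\emptyset(x)\bigr)$.
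\end{definition}

The first expression in~\eqref{eq:proxy} is the original definition. Both expressions equal $Q^\emptyset(x)=\delta_x^+/d_x$ when $j=0$, and both equal $\delta_x^+(d_x+j-1)/(d_x(d_x-1))$ when $j\ge1$.

\subsubsection*{Overview of the algorithm}
\emph{Proxy-greedy} starts from $S_0=\emptyset$. For $i=0,\dots,K-1$, it obtains $S_{i+1}$ from $S_i$ by adding a target that increases $G_p$ the most, with ties broken arbitrarily. If no target increases $G_p$, then $S_{i+1}=S_i$. The output is $S_p=S_K$.

\subsection{Approximation Guarantee}\label{sec:approx}

Let each agent $x$ rank $N(x)$ uniformly at random, with first choice $u_x$ and second choice $v_x$. When $x$ has no revealed positive neighbor, let it emulate its highest-ranked unrevealed neighbor. That neighbor is uniform on $N(x)\setminus S$, so one ranking realizes the model for all $S$ at once. The rankings serve only the analysis, and the sets $S_i$ and $S^\star$ do not depend on them.

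\begin{definition}[Helped agents]
A set $S$ \emph{helps} $x$ if $u_x$ is negative but $x$ emulates a positive target when $S$ is revealed. Let $R_t$ be the set of agents helped by the singleton $\{t\}$, and let $R(S)=\bigcup_{t\in S}R_t$.
\end{definition}

With nothing revealed, $x$ emulates $u_x$. If $u_x$ is positive, then $x$ emulates a positive target whatever is revealed. Hence \emph{$G(S)$ is the expected number of agents that $S$ helps.}

\begin{lemma}\label{lem:count}
If all agents are $c$-bounded, then every $S\subseteq\Ts$ satisfies
\[
G(S)/c\;\le\;\E|R(S)|\;=\;G_p(S)\;\le\;G(S).
\]
\end{lemma}

\begin{proof}
We compare the contributions of one agent $x$. If $S$ contains a positive neighbor of $x$, then ``$x\in R(S)$'' and ``$S$ helps $x$'' both say that $u_x$ is negative. This has probability $1-Q^\emptyset(x)$, the proxy gain of $x$.

Otherwise $S$ contains $j\ge0$ neighbors of $x$, all negative, and
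\begin{equation}\label{eq:chain}
\{u_x\in S,\ v_x\text{ is positive}\}\;=\;\{x\in R(S)\}\;\subseteq\;\{S\text{ helps }x\}\;\subseteq\;\{u_x\in S\}.
\end{equation}
The last event has probability $\frac{j}{d_x}$. The first has probability $\frac{j}{d_x}\cdot\frac{\delta_x^+}{d_x-1}$, which is the proxy gain of $x$ by~\eqref{eq:proxy}. These are within a factor $c$: removing a negative first choice leaves at least one positive and at most $c-1$ negative neighbors, so $\frac{\delta_x^+}{d_x-1}\ge\frac1c$.
\end{proof}

\begin{theorem}[{\cite[Theorem~2]{BNWW26}}]\label{thm:main}
Let $c\ge1$, and suppose that every agent is $c$-bounded and that targets of either label may be revealed. Then the output of proxy-greedy satisfies
\[
G(S_p)\ge\frac{1-1/e}{c}\,G(S^\star).
\]
\end{theorem}

\begin{proof}
Put $V=G(S^\star)/c\ge0$. By Lemma~\ref{lem:count}, adding $t$ to $S_i$ increases $G_p$ by $\E|R_t\setminus R(S_i)|$. The same lemma, a union bound, and the greedy rule give
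\[
V\le\E|R(S^\star)|\le\E|R(S_i)|+\sum_{t\in S^\star}\E|R_t\setminus R(S_i)|
\le G_p(S_i)+K\bigl(G_p(S_{i+1})-G_p(S_i)\bigr).
\]
Thus $V-G_p(S_{i+1})\le(1-1/K)\bigl(V-G_p(S_i)\bigr)$. Since $G_p(S_0)=0$, we get $V-G_p(S_p)\le(1-1/K)^KV\le V/e$. Therefore $G(S_p)\ge G_p(S_p)\ge(1-1/e)V$.
\end{proof}

\begin{remark}
The proof uses $c$-boundedness only through $\delta_x^+/(d_x-1)\ge1/c$. The guarantee therefore also allows agents with arbitrarily many negative neighbors, provided that at least a $1/c$ fraction of their neighbors are positive.
\end{remark}

\subsection{The Tight Ratio}\label{sec:tight}

The rankings also give the exact constant, which exceeds $(1-1/e)/c$ whenever $c>1$.

\begin{theorem}\label{thm:tight}
Under the hypotheses of Theorem~\ref{thm:main}, $G(S_p)\ge(1-e^{-1/c})\,G(S^\star)$. For each integer $c\ge1$, no larger constant holds for all instances and all ways of breaking ties.
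\end{theorem}

The idea is that a greedy step outside $S^\star$ reduces what remains to be won by at most its own proxy gain. A step inside $S^\star$ may reduce it by $c$ times as much, but leaves one fewer optimal target to compete with. The full proof is in Appendix~\ref{app:tight}.

\section{Conclusion}

Once agents rank their neighbors in advance, the proxy gain counts the agents whom a single revealed target suffices to help. This accounts for both factors in the guarantee of Blum et al.: $1-1/e$ comes from covering greedily, and $1/c$ from the chance of a positive second choice. We leave open whether another polynomial-time algorithm improves on $1-e^{-1/c}$ for $c\ge2$.

\appendix
\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

Nothing in this appendix is used for Theorem~\ref{thm:main}.

\subsection{The Improved Guarantee}

Let $A_t=R_t$ for positive $t$ and $A_t=\{x:u_x=t\}$ for negative $t$, and put $A(S)=\bigcup_{t\in S}A_t$. By the proof of Lemma~\ref{lem:count}, $R_t\subseteq A_t$ and every agent helped by $S$ lies in $A(S)$. Moreover,
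\begin{equation}\label{eq:marg}
\E|A_t\setminus R(S)|\le c\,\E|R_t\setminus R(S)|\qquad\text{for }t\notin S.
\end{equation}
This is clear for positive $t$. For negative $t\notin S$, an agent $x$ lies in $A_t\setminus R(S)$ exactly when $u_x=t$ and $S$ contains no positive neighbor of $x$. Given this, $v_x$ is positive, and so $x\in R_t$, with probability at least $1/c$.

For $0\le i<K$, define
\[
\lambda_i=G_p(S_{i+1})-G_p(S_i),\qquad
\rho_i=\E|A(S^\star\setminus S_i)\setminus R(S_i)|,\qquad
k_i=K-|S^\star\cap S_i|.
\]
Then $\rho_0\ge G(S^\star)$ and $k_i\ge K-i$. Since $|S^\star\setminus S_i|\le k_i$, a union bound, \eqref{eq:marg}, and the greedy rule give $\lambda_i\ge\rho_i/(ck_i)$.

Let $\phi(z)=1-e^{-z/c}$. For $z\ge0$ we have $\phi'(z)\le1/c$ and $0\le\phi(z)\le z/c$. We show by downward induction on $i$ that
\begin{equation}\label{eq:ind}
\lambda_i+\dots+\lambda_{K-1}\ge\rho_i\,\phi\!\left(\frac{K-i}{k_i}\right).
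\end{equation}
The case $i=0$ then gives $G(S_p)\ge G_p(S_p)\ge\phi(1)\,G(S^\star)$, as required.

Write $r=K-i$ and drop the subscript $i$ from $\lambda,\rho,k$. If $r=1$, then $\lambda\ge\rho/(ck)\ge\rho\,\phi(1/k)$. Otherwise $k\ge r\ge2$, and there are two cases.

\textbf{Case 1: step $i$ adds no target of $S^\star$.}
Here $k_{i+1}=k$ and $\rho_{i+1}\ge\rho-\lambda$. By induction, the sum in~\eqref{eq:ind} is at least $\lambda+(\rho-\lambda)\phi((r-1)/k)$. This is nondecreasing in $\lambda$, so it is at least
\[
\rho\left[1-\Bigl(1-\frac1{ck}\Bigr)e^{-(r-1)/(ck)}\right]\ge\rho\,\phi(r/k).
\]

\textbf{Case 2: step $i$ adds $t\in S^\star$.}
Here $k_{i+1}=k-1$. Since $R_t\subseteq A_t$, an agent counted by $\rho_i$ but not by $\rho_{i+1}$ lies in $A_t\setminus R(S_i)$. Hence $\rho_{i+1}\ge\rho-c\lambda$ by~\eqref{eq:marg}. Put $z=(r-1)/(k-1)\le1$. By induction, the sum is at least $\lambda+(\rho-c\lambda)\phi(z)$. This is nondecreasing in $\lambda$ because $c\phi(z)\le1$, so it is at least
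\[
\rho\left[\phi(z)+\frac{1-c\phi(z)}{ck}\right]
\ge\rho\left[\phi(z)+\frac{1-z}{ck}\right]
\ge\rho\,\phi\!\left(z+\frac{1-z}{k}\right)=\rho\,\phi(r/k).
\]
This proves~\eqref{eq:ind}. \qed

\subsection{A Matching Example}

Fix an integer $c\ge1$, let $K\ge2$ be a multiple of $c$, and put $q=1/(cK)$ and $L=(cK)^K$. Form $K/c$ disjoint blocks, each with $L$ agents joined to all of the block's $c$ negative targets. Add positive targets $t_0,\dots,t_{K-1}$ with disjoint neighborhoods, where $t_i$ is joined to $Lq(1-q)^i$ agents of every block; this number is a positive integer. Give each remaining agent a private positive target. Every agent now has one positive and $c$ negative neighbors. Revealing the $K$ negative targets gives each agent its largest possible gain, $c/(c+1)$.

Suppose that exactly $t_0,\dots,t_{i-1}$ have been revealed. Each block then has $L(1-q)^i$ agents with no revealed positive neighbor. By~\eqref{eq:proxy}, each negative target would increase $G_p$ by $L(1-q)^i/(c(c+1))$. The target $t_i$ would increase it by
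\[
\frac Kc\cdot Lq(1-q)^i\cdot\frac c{c+1}=\frac{L(1-q)^i}{c(c+1)},
\]
and no other unrevealed positive target has more neighbors than $t_i$. Proxy-greedy may therefore output $\{t_0,\dots,t_{K-1}\}$, in which case $G(S_p)/G(S^\star)=1-(1-q)^K$. This tends to $1-e^{-1/c}$ as $K\to\infty$. \qed

\end{document}
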